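# A short proof of the worst- and average-case characterizations of privacy breaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boreale and Paolini characterized the security of a finite randomization mechanism by distances between the rows of its matrix. Their characterization covers worst- and average-case breaches, under single and repeated observations. We give a short, self-contained proof of all four cases, for predicates of prior probability strictly between 0 and 1. Zero entries and repeated rows are allowed. The difficult case contains Chernoff's theorem on hypothesis testing. We obtain its lower bound by summing one inequality between three positive numbers, without types, relative entropy, convex duality or a law of large numbers. The same argument gives the convergence rate of expected utility for strictly positive mechanisms with distinct rows, under maximum a posteriori guessing.

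**Keywords:** privacy breaches, quantitative information flow, hypothesis testing, Chernoff Information.

## 1 Introduction

A randomization mechanism protects a secret by releasing a noisy function of it. Boreale and Paolini [3] call a property of the secret a *breach* if, under some prior, the released values reveal too much about it. They distinguish two dimensions.

1. The damage is measured on the worst observation, or on average.
2. The adversary sees one observation, or many. In the latter case one measures the exponential rate at which certainty is approached.

Their main result is that, in each of the four cases, the security level can be read off the matrix. Let $p_x$ be the row of input $x$, and let $C$ denote Chernoff Information. The levels are the following (Theorems 1, 2, 6 and 8 of [3]).

| | Worst case | Average case |
|---|---|---|
| One observation | $\log\max_{x,x',y}\dfrac{p_x(y)}{p_{x'}(y)}$ | $\log\big(1+\frac12\max_{x,x'}\lVert p_x-p_{x'}\rVert_1\big)$ |
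| Repeated observations | $\log\max_{x,x',y}\dfrac{p_x(y)}{p_{x'}(y)}$ | $\max_{x,x'}C(p_x,p_{x'})$ |

Three of the entries follow from short averaging arguments. The difficulty lies in the bottom right entry, which for two inputs amounts to Chernoff's theorem [5]. A proof that quotes that theorem therefore leaves out the main step. We obtain this step from the inequality

$$c\;\le\;\min(a,b)+c\,(c/a)^{\delta}+c\,(c/b)^{\delta}\qquad(a,b,c,\delta>0). \tag{1}$$

It holds because, if $c>\min(a,b)$, one of the last two terms already exceeds $c$. When $a,b,c$ are products over the coordinates of a tuple, so are those two terms. Summing over all tuples then bounds the error probability from below by one $n$-th power minus two others.

In summary, we prove the following.

- The four characterizations, for all finite mechanisms (Theorems 1–4). Predicates of prior probability 1 are excluded, as they must be for the statements about rates to hold (Remark 1).
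- The convergence rate of expected utility, under the hypotheses of [3, Theorem 9], with a finite or denumerable set of observables (Theorem 5).

No external result is used beyond one-variable calculus and elementary inequalities.

**Related work.** The proceedings paper [3] omits proofs, and quotes Chernoff's theorem and its extension to several hypotheses [9]. We have not consulted the proofs in the journal version [4]. Our comparison is with the known proofs of the lower bound in Chernoff's theorem.

The textbook proof [7] uses the method of types, Sanov's theorem and a constrained minimization of relative entropy. Cerf and Petit [6] prove the related theorem of Cramér by subadditivity and convex duality. The most direct route changes measure to a tilted distribution, computes the mean log-likelihood ratio under it, and controls the fluctuations by a law of large numbers or a variance estimate. Nussbaum and Szkoła [11, Appendix] carry this out for unequal supports, with a case analysis on the position of the optimal tilt; see also [10].

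We keep two ingredients of that route, the tilted weights and the first-order condition at the optimal tilt. Inequality (1) replaces the change of measure and the fluctuation estimate, and no cases arise. The closest earlier idea is to bound the tails of a tilted law by further exponential moments, as in the Gärtner–Ellis theorem and in Theodosopoulos's reverse Chernoff bound [12]. The Rényi-divergence comparisons of Atar and Merhav [1] are in the same spirit. Our contribution is to reduce this idea, for the present problem, to the single summation in Lemma 2.

We claim no novelty for the remaining steps. The upper bound in Lemma 2 is the usual Chernoff bound. The sufficiency half of Theorem 1 is the amplification argument of Evfimievski, Gehrke and Srikant [8]. Reduction to pairs of hypotheses is classical; see [9], and [2] for a recent account.

**Structure of the paper.** Section 2 fixes notation. Section 3 treats a single observation and Section 4 repeated observations; the central argument is in Section 4.2. Section 5 deals with utility, and Section 6 concludes.

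## 2 Preliminaries

### 2.1 Mechanisms and predicates

A *randomization mechanism* $\mathcal R$ consists of a finite set $\mathcal X$ of inputs, a finite set $\mathcal Y$ of observables, and a probability distribution $p_x$ on $\mathcal Y$ for each $x\in\mathcal X$. We discard observables that have probability zero under every input. Logarithms are in base 2, except for $\ln$.

A function $u$ on observables is extended to tuples $w=(y_1,\dots,y_n)$ by $u(w)\triangleq\prod_i u(y_i)$. Expanding the product gives

$$\sum_{w}u(w)=\Big(\sum_y u(y)\Big)^n. \tag{2}$$

The secret is drawn once from a prior $p$, and the mechanism is run on it $n$ times independently. Thus the pair $(x,w)$ has probability $p(x)p_x(w)$. Expressions such as $p(w)$, $p(w|Q)$ and $p(Q|w)$ refer to this joint distribution. A *predicate* for the prior $p$ is a set $Q\subseteq\mathcal X$ with $0<p(Q)<1$.

### 2.2 Guessing and leakage

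An adversary who must decide from $w\in\mathcal Y^n$ whether the secret is in $Q$ does best by choosing the likelier alternative. The error probability is then

$$P_e^n=\sum_{w\in\mathcal Y^n}\min\Big(\sum_{x\in Q}p(x)p_x(w),\ \sum_{x'\notin Q}p(x')p_{x'}(w)\Big), \tag{3}$$

and the success probability is $P^n_{succ}=1-P_e^n$. The min-entropy leakage of $Q$ under one observation is

$$\mathcal L(Q)\triangleq\log\frac{P^1_{succ}}{\max(p(Q),p(Q^c))}.$$

### 2.3 Rates and Chernoff Information

The *rate* of a nonnegative sequence $e_n$ is $\lim_n-\frac1n\log e_n$, when this limit exists, with $\log0=-\infty$. A positive rate forces $e_n\to0$. So, for $\rho>0$, the statement $a_n\doteq1-2^{-n\rho}$ of [3] means exactly that $1-a_n$ has rate $\rho$.

Suppose that finitely many nonnegative sequences $m_n^{(j)}$ have rates $\rho_j$, and that $\alpha,\beta$ are positive constants. Taking $n$-th roots shows that

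$$\alpha\max_j m_n^{(j)}\le e_n\le\beta\sum_j m_n^{(j)}\ \text{ for all } n\ge1\quad\Longrightarrow\quad e_n\text{ has rate }\min_j\rho_j. \tag{4}$$

For distributions $u,v$ with common support $S=\operatorname{supp}(u)\cap\operatorname{supp}(v)$, the *Chernoff Information* is

$$C(u,v)\triangleq-\log\min_{0\le\lambda\le1}\sum_{y\in S}u(y)^\lambda v(y)^{1-\lambda}.$$

It equals $+\infty$ when $S$ is empty, and $C(u,u)=0$. The three parameters of $\mathcal R$ that we need are

$$K\triangleq\max_y\frac{\max_xp_x(y)}{\min_xp_x(y)},\qquad l\triangleq\max_{x,x'}\|p_x-p_{x'}\|_1,\qquad \Gamma\triangleq\max_{x,x'}C(p_x,p_{x'}).$$

Here $K=+\infty$ if the matrix has a zero entry, in which case $K^{-n}=0$ for $n\ge1$.

## 3 Security under a single observation

### 3.1 The worst-case scenario

**Definition 1.** Let $\epsilon\ge0$. The mechanism $\mathcal R$ is *$\epsilon$-secure* if $\big|\log\frac{p(Q|y)}{p(Q)}\big|\le\epsilon$ for every prior $p$, predicate $Q$ and observable $y$ with $p(y)>0$.

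The next lemma serves for both worst-case theorems.

**Lemma 1.** *Let $n\ge1$.*

*(a) If $K<\infty$, then $K^{-n}\le p(Q|w)/p(Q)\le K^n$ for every prior $p$, predicate $Q$ and $w\in\mathcal Y^n$.*

*(b) If $K>1$, there are inputs $x\ne x'$ and an observable $y$ with the following property. For $0<t<1$, the prior with $p(x)=t$ and $p(x')=1-t$ gives the tuple $w=(y,\dots,y)$ positive probability, and*

$$p(x|w)=\frac{t}{t+(1-t)K^{-n}}.$$

*Proof.* (a) The ratio equals $p(w|Q)/p(w)$. Its numerator and denominator are averages of the numbers $p_x(w)$, any two of which are within a factor $K^n$.

(b) Choose $x,x',y$ with $p_x(y)>0$ and $p_{x'}(y)/p_x(y)=K^{-1}$, and apply Bayes' rule. ∎

**Theorem 1.** *$\mathcal R$ is $\epsilon$-secure if and only if $\log K\le\epsilon$.*

*Proof.* Sufficiency is Lemma 1(a) with $n=1$. If $K>2^\epsilon$, apply Lemma 1(b) with $Q=\{x\}$. Then $p(Q|y)/p(Q)=1/(t+(1-t)K^{-1})$, which tends to $K$ as $t\to0$, and so exceeds $2^\epsilon$ for small $t$. ∎

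### 3.2 The average-case scenario

**Definition 2.** Let $\epsilon\ge0$. The mechanism $\mathcal R$ is *$\epsilon$-A-secure* if $\mathcal L(Q)\le\epsilon$ for every prior and every predicate $Q$.

**Theorem 2.** *$\mathcal R$ is $\epsilon$-A-secure if and only if $\log(1+l/2)\le\epsilon$.*

*Proof.* Exchanging $Q$ and $Q^c$ if necessary, assume $p(Q)\ge p(Q^c)$. Let $E\subseteq\mathcal Y$ be the set on which the optimal adversary answers $Q^c$. Both $p(E|Q)$ and $p(E|Q^c)$ are averages of the numbers $p_x(E)$, any two of which differ by at most $l/2$. Hence

$$P^1_{succ}=p(Q)\big(1-p(E|Q)\big)+p(Q^c)\,p(E|Q^c)\le p(Q)\,(1+l/2),$$

that is, $\mathcal L(Q)\le\log(1+l/2)$.

Conversely, suppose $\log(1+l/2)>\epsilon$. Then $l>0$, so $l$ is attained by two distinct inputs $x,x'$. For the uniform prior on them and $Q=\{x\}$, we get $P^1_{succ}=\frac12\sum_y\max(p_x(y),p_{x'}(y))=\frac12(1+l/2)$. So $\mathcal L(Q)>\epsilon$. ∎

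## 4 Security under repeated observations

### 4.1 The worst-case scenario

**Definition 3.** Let $\rho\ge0$. The mechanism $\mathcal R$ is *$\rho$-rate secure* if there are no prior $p$, predicate $Q$ and tuples $w_n\in\mathcal Y^n$ with $p(w_n)>0$ such that $1-p(Q|w_n)$ has rate greater than $\rho$.

*Remark 1.* The definitions in [3] ask only that $p(Q)>0$. For a single observation this makes no difference, since a set of probability 1 is never a breach. For rates, the condition $p(Q)<1$ has to be understood. Otherwise $Q=\mathcal X$ would be a breach of infinite rate for every mechanism.

**Theorem 3.** *$\mathcal R$ is $\rho$-rate secure if and only if $\log K\le\rho$.*

*Proof.* If $\log K\le\rho$, Lemma 1(a) applied to $Q^c$ gives $1-p(Q|w_n)\ge p(Q^c)\,2^{-n\rho}$. This rules out any rate above $\rho$. If $\log K>\rho$, apply Lemma 1(b) with $t=\frac12$ and $Q=\{x\}$. Then $1-p(Q|w_n)=K^{-n}/(1+K^{-n})$, which has rate $\log K$. ∎

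### 4.2 The average-case scenario

**Definition 4.** Let $\rho\ge0$. The mechanism $\mathcal R$ is *$\rho$-rate A-secure* if there are no prior and predicate for which $P_e^n$ has rate greater than $\rho$.

For nonnegative functions $u,v$, put $M_n(u,v)\triangleq\sum_w\min(u(w),v(w))$, where $w$ ranges over all $n$-tuples. The following lemma is Chernoff's theorem, stated for functions that need not sum to 1.

**Lemma 2.** *Let $u_0,u_1$ be positive functions on a finite nonempty set. For real $\lambda$, put $Z(\lambda)\triangleq\sum_yu_1(y)^\lambda u_0(y)^{1-\lambda}$, and let $z$ be the minimum of $Z$ on $[0,1]$. Then $M_n(u_0,u_1)^{1/n}\to z$.*

*Proof.* Write $M_n=M_n(u_0,u_1)$, and fix $\lambda\in[0,1]$ with $Z(\lambda)=z$. Since $\min(a,b)\le a^\lambda b^{1-\lambda}$, identity (2) gives $M_n\le z^n$.

For the lower bound, fix $0<\theta<1$ and put $r\triangleq\theta\,u_1^\lambda u_0^{1-\lambda}$. For $s\in\{0,1\}$ let

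$$F_s(\delta)\triangleq\sum_y r(y)\Big(\frac{r(y)}{u_s(y)}\Big)^{\delta}=\theta^{1+\delta}\,Z\big(\lambda+\delta(\lambda-s)\big).$$

Apply (1) with $a=u_0(w)$, $b=u_1(w)$ and $c=r(w)$, and sum over $w$. By (2), for every $\delta>0$,

$$(\theta z)^n\le M_n+F_0(\delta)^n+F_1(\delta)^n. \tag{5}$$

As $\lambda$ minimizes $Z$ on $[0,1]$, we have $(s-\lambda)Z'(\lambda)\ge0$. Therefore

$$F_s(0)=\theta z,\qquad F_s'(0)=\theta\big(z\ln\theta-(s-\lambda)Z'(\lambda)\big)<0.$$

So we can fix $\delta>0$ for which both $F_0(\delta)$ and $F_1(\delta)$ are less than $\theta z$. Then (5) gives $M_n\ge\frac12(\theta z)^n$ for all large $n$. Hence $\liminf_n M_n^{1/n}\ge\theta z$, and we let $\theta\to1$. ∎

Now take two rows $p_x,p_{x'}$. Only tuples over their common support contribute to $M_n(p_x,p_{x'})$. If that support is empty, the sum vanishes for $n\ge1$; otherwise Lemma 2 applies on it. In both cases,

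$$M_n(p_x,p_{x'})\ \text{ has rate }\ C(p_x,p_{x'}). \tag{6}$$

**Theorem 4.** *$\mathcal R$ is $\rho$-rate A-secure if and only if $\Gamma\le\rho$.*

*Proof.* Fix a prior $p$ and a predicate $Q$. Let $\mu$ be the least positive value of $p$. Let $T$ be the nonempty set of pairs $(x,x')\in Q\times Q^c$ with $p(x)p(x')>0$. We claim that

$$\mu\max_{(x,x')\in T}M_n(p_x,p_{x'})\;\le\;P_e^n\;\le\sum_{(x,x')\in T}M_n(p_x,p_{x'}).$$

For the left inequality, keep just one term of each inner sum in (3). For the right one, fix $w$ and bound each inner sum by the largest likelihood that occurs in it with positive weight. The summand of (3) is then at most $\min(p_x(w),p_{x'}(w))$ for some $(x,x')\in T$.

By (4) and (6), $P_e^n$ has rate $\min_{(x,x')\in T}C(p_x,p_{x'})$. This is at most $\Gamma$, which proves sufficiency. If $\Gamma>\rho$, then $\Gamma>0$ is attained by two distinct inputs $x,x'$. The uniform prior on them and $Q=\{x\}$ give rate exactly $\Gamma$. ∎

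*Example 1.* For the rows $u_1=(1,0)$ and $u_0=(\frac12,\frac12)$, the common support is a single point, and $Z(\lambda)=2^{\lambda-1}$. The minimum on $[0,1]$ is at $\lambda=0$, where $Z'\neq0$. So a proof of Theorem 4 cannot assume that the optimal tilt is a stationary point. Lemma 2 needs only the inequality $(s-\lambda)Z'(\lambda)\ge0$, which also holds at the endpoints.

## 5 Utility

In this section $\mathcal Y$ is finite or denumerable, and $|\mathcal X|\ge2$. As in [3, Section 6], the rows are strictly positive and pairwise distinct, and the prior $p$ has full support. We are given a real-valued function $loss$ on $\mathcal X\times\mathcal X$ with $loss(x,x)<loss(x,x')$ whenever $x\ne x'$. The user's guess $g(w)$ is an input maximizing $p(x)p_x(w)$. Put

$$U_n\triangleq\sum_x\sum_{w\in\mathcal Y^n}p(x)p_x(w)\,loss(x,g(w)),\qquad U_{\mathcal R}\triangleq\sum_xp(x)\,loss(x,x).$$

**Theorem 5.** *Under these assumptions, $U_n-U_{\mathcal R}$ is nonnegative and has rate $\min_{x\ne x'}C(p_x,p_{x'})>0$.*

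*Proof.* We first check (6) for denumerable $\mathcal Y$. Take finite nonempty sets $S_k$ increasing to $\mathcal Y$. Let $Z_k(\lambda)$ be the sum of $p_x^\lambda p_{x'}^{1-\lambda}$ over $S_k$, and $Z(\lambda)$ the full sum. The terms are at most $p_x+p_{x'}$ for $\lambda\in[0,1]$, so $Z_k\to Z$ uniformly there, and $\min Z_k\to\min Z$. Lemma 2 on $S_k$ gives $\liminf_nM_n^{1/n}\ge\min Z_k$ for every $k$, while $M_n\le(\min Z)^n$ as before. This proves (6).

Next fix $w$ and put $b_x=p(x)p_x(w)$. Since $b_{g(w)}$ is the largest of these numbers,

$$\max_{x\ne x'}\min(b_x,b_{x'})\le\sum_{x\ne g(w)}b_x\le\sum_{x\ne x'}\min(b_x,b_{x'}).$$

Let $e_n$ be the sum of the middle expression over $w$, and let $\mu=\min_xp(x)$. Then

$$\mu\max_{x\ne x'}M_n(p_x,p_{x'})\le e_n\le\sum_{x\ne x'}M_n(p_x,p_{x'}).$$

The finitely many differences $loss(x,x')-loss(x,x)$ with $x\neq x'$ are positive, so $U_n-U_{\mathcal R}$ lies between two positive constant multiples of $e_n$. Now (4) and (6) give the rate. It is positive because $\sum_y\sqrt{p_x(y)p_{x'}(y)}<1$ for distinct rows. ∎

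## 6 Conclusion and further work

We have proved the four characterizations of [3] from first principles. Three of them need only the fact that an average lies between the extremes of the numbers averaged. The fourth needs, in addition, inequality (1) and the sign of a derivative.

We have not revisited the comparison with differential privacy in [3], nor its Theorem 7 on the probability that a breach occurs. The latter concerns the two kinds of error separately, and it would be interesting to find an equally short argument for it.
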